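\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\KL}{\mathrm{KL}}

\title{Sharp Causal Bounds for Risk-Averse Bandits with a Known Confounder Distribution:\\ Four States Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a risk-averse learner who inherits an expert's records of covariates, actions and rewards. The expert also saw a confounder that was not recorded, and the learner knows only its marginal distribution. We determine what this information implies about the reward distributions of the arms. Our main result is that, for one arm or for both arms of a two-armed problem, every compatible model can be replaced by one in which the confounder is merged into four states. This holds for arbitrary covariates, and four is optimal. Any fixed number of arms needs only a bounded number of states. As a consequence, the sharp bounds on the interventional probabilities, mean and Conditional Value at Risk (CVaR) of an arm admit a fully polynomial additive approximation scheme. For the difference between two arms no such scheme exists unless P${}={}$NP, but one exists if the confounder distribution may be slightly perturbed. With a continuous covariate, the bounds for an arm have an explicit formula that depends on the confounder only through its largest probability. Finally, for two arms without covariates, we characterize when the optimal regret is zero, bounded or logarithmic, and we attain the optimal constant. In an emotion regulation example, joint bounds give bounded regret where sharp arm-wise bounds cannot.
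\end{abstract}

\section{Introduction}
A multi-armed bandit (MAB) learner pays for information by trying arms that may be poor. In health applications a poor arm can do harm, which motivates tail criteria such as the Conditional Value at Risk (CVaR) \cite{ru,tamkin} and the reuse of data collected by experts. Such data often omit something that the expert knew. A mobile device, for instance, may log a recommendation and its outcome but not whether the user was moving. The omitted context is an unobserved confounder (UC). Its frequency in the population is often known even though its individual values are lost.

Confounded data can be transferred through causal bounds. Zhang and Bareinboim \cite{zb} use bounds on the mean to eliminate arms and to clip upper confidence bounds (UCBs). Shen, Dunn and Zavlanos \cite{shen} extend this approach to CVaR. They tighten the assumption-free bounds of \cite{manski,tp} with the known distribution of the UC, bound each reward probability separately, and combine the intervals in a mixed-integer program. This leaves open how much the distribution of the UC is really worth and whether all of its value can be extracted.

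The underlying identification problem was posed by Li and Pearl \cite{lp} for an adjustment set with an observed part and an unobserved part of known distribution. They give a nonconvex relaxation, solve it locally, and raise the question of explicit solutions. Gong, You and Zhang \cite{gong} explore the compatible models by sampling, with asymptotic guarantees, and \cite{duarte} treats general discrete problems by branch and bound. Other work restricts the entropy of the UC \cite{jiang} or the proportion of confounded units \cite{bk}. None of these methods provides a polynomial-time guarantee for the sharp bounds in the problem of \cite{lp}.

In this work, we show that this problem has a small structure that is independent of its size. The states of the UC can always be merged into four blocks, and the expert needs to randomize in only one original state (Theorem~\ref{thm:four}). The proof combines the comparison of statistical experiments with a packing lemma. The same tools show that, with a continuous covariate, only the largest probability of the UC matters for an arm, and they give an explicit formula for its bounds (Theorem~\ref{thm:atom}). For discrete covariates, the four-state reduction yields a fully polynomial approximation scheme (Theorem~\ref{thm:alg}). We then return to the two-armed setting of the case study in \cite{shen} and find its optimal regret (Theorem~\ref{thm:regret}).

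The closest earlier work is by Z.~Zhang \cite{zz}. For the model without covariates, it gives closed-form tight bounds on an interventional probability and a criterion for when they improve on \cite{tp}. It also shows that the improvement fades as the number of states grows. We claim no novelty for that case. Our results concern arbitrary covariates, entire reward distributions and several arms at once. Covariates cannot be handled by applying \cite{zz} within each stratum, because the conditional distributions of the UC are unknown and are tied together by their average. Our reduction also differs from canonical finite-state representations \cite{ztb}, whose size grows with the observed alphabets and which do not preserve a prescribed latent distribution.

Section~\ref{sec:def} sets up the model, and Section~\ref{sec:method} develops the bounds and the learning algorithm. The regret is analyzed in Section~\ref{sec:regret}. Section~\ref{sec:num} gives examples and Section~\ref{sec:conc} concludes.

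\section{Problem Definition}\label{sec:def}
There are $K\ge2$ arms and a finite reward set $\Y\subset[0,U]$. The expert sees a covariate $W$, with values in a standard Borel space, and a context $C\in[m]$, where $m\ge2$ and every $P(c)>0$. It selects an arm $X$ and receives a reward $Y$. The learner knows $P(W,X,Y)$ and $P(C)$ exactly, and nothing else about how $C$ relates to the other variables. Constant $W$ is the setting of \cite{shen}, and finite $W$ is that of \cite{lp}.

A \emph{model} is a distribution of $(W,C,X)$ together with reward kernels $Q_x(\cdot|w,c)$. It is \emph{compatible} if it reproduces $P(W,X,Y)$ and $P(C)$. The expert may be deterministic, so the data do not constrain $Q_x(\cdot|w,c)$ where arm $x$ is never used. When the learner pulls $x$, its reward has distribution
\[
F_x=P(\cdot|do(x))=\E[Q_x(\cdot|W,C)].
\]
For a nonempty set $J$ of arms, the \emph{identified set} $\I_J$ consists of the tuples $(F_x)_{x\in J}$ of all compatible models. We write $\I_x$ when $J=\{x\}$.

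For a measure $F$ on $\Y$, let $F(f)=\sum_y f(y)F(y)$, and let $|\cdot|$ denote the total mass of a measure or nonnegative vector. The CVaR at level $\alpha\in(0,1]$ is \cite{ru}
\begin{equation}\label{eq:cvar}
\rho(F)=\max_{\nu\in[0,U]}\big\{\nu-F(f_\nu)/\alpha\big\},
\end{equation}
where $f_\nu(y)=(\nu-y)^+$. The maximum is attained at any $\alpha$-quantile of $F$. The \emph{sharp causal bounds} $l_x$ and $h_x$ are the infimum and supremum of $\rho$ over $\I_x$. If $T_x(n)$ counts the pulls of $x$ in $n$ rounds, the CVaR regret of \cite{tamkin,shen} is
\[
R_n=\sum_x\big(\max_{x'}\rho(F_{x'})-\rho(F_x)\big)\,\E[T_x(n)].
\]

\begin{problem}
Given $P(W,X,Y)$ and $P(C)$, describe the identified sets, compute the sharp causal bounds, and determine the regret that this information makes possible.
\end{problem}

To study $\I_J$, we combine all arms outside $J$ into one action $*$. Nothing is lost: given $X=*$, the actual arm and its reward can be drawn from their observed distribution given $W$, independently of $C$. This leaves $L=\min\{K,|J|+1\}$ actions. The case $L=2$ covers one arm among any number of arms, as well as both arms when $K=2$.

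\section{Transfer Learning with a Known Confounder Distribution}\label{sec:method}
We first prove the reduction. We then derive explicit bounds and an approximation scheme, and finally pass the joint bounds to the learner.

\subsection{Coarsening the Confounder}
For a partition $\Pi$ of $[m]$, let $\I_J(\Pi)$ be the identified set for a UC whose states are the blocks $B\in\Pi$, with probabilities $P(C\in B)$.

\begin{theorem}\label{thm:four}
Let $N=4$ if $L=2$, and $N=(2^L-1)(2^{L+1}-3)$ otherwise. For every $P(W,X,Y)$ and $P(C)$,
\begin{equation}\label{eq:four}
\I_J=\bigcup_{\Pi\text{ with at most }N\text{ blocks}}\I_J(\Pi).
\end{equation}
For $L=2$, one may also require that one block is a single context and that on every other block the action is a function of $W$. The constant $4$ cannot be lowered.
\end{theorem}

The proof uses three lemmas. A \emph{design} $d$ is a measurable collection of vectors $d_c(w)\in\mathbb R_+^L$ with $\sum_c d_c(w,x)=P(x|w)$. The coordinate $d_c(w,x)$ represents $P(c,x|w)$, so the context distribution is $(\E|d_c(W)|)_c$. A design \emph{realizes} $(F_x)_{x\in J}$ if there are kernels such that, for all $x\in J$,
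\begin{equation}\label{eq:realize}
\begin{aligned}
P(x,\cdot|w)&=\textstyle\sum_c d_c(w,x)\,Q_x(\cdot|w,c),\\
F_x&=\textstyle\E\sum_c|d_c(W)|\,Q_x(\cdot|W,c).
\end{aligned}
\end{equation}
A design $d'$, possibly with other states, \emph{refines} $d$ if $d_c(w)=\sum_{c'}k_w(c|c')d'_{c'}(w)$ for some Markov kernels $k_w$. This is Blackwell's order \cite{blackwell}, applied at each $w$.

\begin{lemma}\label{lem:refine}
A refinement of $d$ realizes every tuple that $d$ realizes.
\end{lemma}
\begin{proof}
Substitute $Q'_x(\cdot|w,c')=\sum_c k_w(c|c')Q_x(\cdot|w,c)$ into \eqref{eq:realize}.
\end{proof}

Call $c$ \emph{mixed} at $w$ if the support of $d_c(w)$ contains at least two actions.

\begin{lemma}\label{lem:spread}
Every design has a refinement with the same masses $|d_c(w)|$ in which, at each $w$, no two mixed contexts have the same support.
\end{lemma}
\begin{proof}
Fix $w$, and let mixed contexts $c,c'$ have the same support $T$. Put $\pi_c=d_c/|d_c|$ and $v=\pi_c-\pi_{c'}$. If $v=0$, take instead any nonzero vector with zero sum supported in $T$. Set $d'_c=d_c+sv$ and $d'_{c'}=d_{c'}-sv$, with the largest $s$ that keeps both vectors nonnegative. The masses are unchanged and one support shrinks.

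Both $\pi_c$ and $\pi_{c'}$ lie on the segment between the distinct probability vectors $\pi'_c$ and $\pi'_{c'}$. Hence $d_c$ and $d_{c'}$ are nonnegative combinations of the linearly independent vectors $d'_c,d'_{c'}$. Since $d_c+d_{c'}=d'_c+d'_{c'}$, the coefficients form a Markov kernel. The procedure stops after at most $mL$ steps, and it is measurable in $w$ if its choices follow a fixed order.
\end{proof}

Lemma~\ref{lem:spread} leaves few distinct kinds of context at each $w$, but the grouping into kinds varies with $w$. The next lemma produces one grouping for all $w$.

Consider finitely many \emph{parts} with positive masses, divided into \emph{families}, and finitely many \emph{bins} with positive capacities. A \emph{packing} distributes the mass of each part among the bins so that every bin is filled exactly and no bin holds two parts of the same family.

\begin{lemma}\label{lem:pack}
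Suppose that each family has at most $\ell$ parts and that a packing exists. Then the bins can be merged into at most $\ell(2\ell-1)$ bins for which a packing still exists. If $\ell=2$, three bins suffice.
\end{lemma}
\begin{proof}
We also allow two families to be merged, by pairing each part of the smaller one with a distinct part of the larger one and adding their masses. A packing of the merged instance gives a packing of the original by proportional splitting. Among the packable instances obtained by merging bins and families, choose one that minimizes the number of bins plus the number $n$ of families.

Say that two parts \emph{meet} if they share a bin. Every packing of this instance has two properties.
\begin{itemize}
\item[(a)] Any two bins together hold two parts of one family. Otherwise they could be merged.
\item[(b)] For any two families, a part of one meets two parts of the other. Otherwise meeting is a matching between them. We could extend it to cover the smaller family and merge along it.
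\end{itemize}
Join each part to the bins that hold it. By shifting mass around cycles, we may assume that this bipartite graph is a forest.

\emph{There are at most $2\ell-1$ families.} A \emph{bridge} of a family is a part that meets two of its parts. The bridge lies outside the family and meets these two parts in different bins. Represent each bridge by one edge between two parts that it meets. A cycle of such edges, including a double edge, would give a closed walk in the forest that traverses some edge exactly once, which is impossible. So each family has at most $\ell-1$ bridges. By (b), $\binom n2\le n(\ell-1)$, and thus $n\le2\ell-1$.

\emph{There are no more bins than parts.} Root each tree at a part, and assign to each bin one of its children. A childless bin holds only its parent. By (a), this parent lies in no other bin, so the tree is a single edge, and we assign its root. The assignment is injective, which proves the general bound.

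Now let $\ell=2$ and suppose that $n=3$. Equality holds in the count above, so each family has exactly one bridge and each pair of families accounts for exactly one. We can therefore name the parts of family $k$ as $B_k,\bar B_k$ so that $B_k$ meets both $B_{k+1}$ and $\bar B_{k+1}$, with indices modulo $3$. The parts $B_1,B_2,B_3$ meet pairwise, so in a forest they share a bin. Thus there are four distinct bins
\[
b_0\supseteq\{B_1,B_2,B_3\},\qquad b_k\supseteq\{B_k,\bar B_{k+1}\},\quad k=1,2,3.
\]
These incidences connect all six parts. Hence the inclusions are equalities, and any further bin would hold a single part, contrary to (a).

Move mass of $B_1$ from $b_1$ to $b_0$, and equal mass of $B_3$ from $b_0$ to $b_1$, until one supply is exhausted. The result is a packing. If $B_1$ has left $b_1$, the only meeting between families $1$ and $2$ is $(B_1,B_2)$. If $B_3$ has left $b_0$, the only meetings between families $2$ and $3$ are $(\bar B_2,B_3)$ and $(B_2,\bar B_3)$. Both cases contradict (b).

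So $n\le2$, and there are at most four parts. With four bins, the injection above would use every root, so each bin would hold a single part. Two bins holding parts of different families would then violate (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
A model on blocks gives a model on $[m]$ by drawing $C$ independently within its block. This proves one inclusion in \eqref{eq:four}.

For the other, take a compatible model and apply Lemma~\ref{lem:spread} to its design. Divide the values of $W$ into finitely many \emph{types} according to the list of supports of $d_1(w),\dots,d_m(w)$, and ignore types of probability zero. Let $\tau_T(w)$ be the sum of the vectors $d_c(w)$ with support $T$. Each of these vectors is proportional to $\tau_T(w)$, because either $T$ is a singleton or there is only one such vector.

Each type $i$ defines a family, with a part $(i,T)$ of mass $\E[|\tau_T(W)|;W\in i]$ for each nonempty support $T$ that occurs. The bins are the contexts, with capacities $P(c)$. The design is a packing with $\ell=2^L-1$. Lemma~\ref{lem:pack} gives at most $\ell(2\ell-1)$ blocks and a new packing, which puts a fraction $\theta(B|i,T)$ of part $(i,T)$ in block $B$. For $w$ of type $i$, define
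\begin{equation}\label{eq:newdesign}
d'_B(w)=\textstyle\sum_T\theta(B|i,T)\,\tau_T(w).
\end{equation}
Then $\E|d'_B(W)|=P(C\in B)$. At most one $T$ contributes to \eqref{eq:newdesign}. Sending $B$ to each context $c$ of that support with probability $|d_c(w)|/|\tau_T(w)|$ recovers $d$. Hence $d'$ refines $d$, and Lemma~\ref{lem:refine} proves the general case.

Let $L=2$. After Lemma~\ref{lem:spread}, each type has at most one mixed context. Suppose that type $i$ is mixed at $c$ and type $j$ is mixed at $c'\ne c$. Type $i$ uses at most one action $x$ at $c'$, and type $j$ uses at most one action $x'$ at $c$; if none is used, choose one arbitrarily. For all $w$ of type $i$, move a fraction $\theta$ of $d_c(w,x)$ to $c'$. For all $w$ of type $j$, move a fraction $\theta'$ of $d_{c'}(w,x')$ to $c$. Choose the fractions so that the two moved probabilities are equal and $\max\{\theta,\theta'\}=1$.

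This exchange preserves $P(C)$. It is a refinement, since each receiving vector is supported on one action and can return the received fraction through a kernel. Supports remain constant on each type, and the number of types with a mixed context decreases. After finitely many exchanges, all mixing occurs in one context $c^*$. Keep $c^*$ as a block and apply the preceding construction to the other contexts. Their families have at most two parts, so three further blocks suffice, and on these blocks the action is a function of $W$.

To see that four blocks can be necessary, let $K=2$, $\Y=\{0,1\}$, and let $W$ be uniform on $\{1,2\}$. Set $P(x,1|w)=0.15$ and $P(x,0|w)=0.35$ for all $x,w$, and $P(C)=(0.7,0.1,0.1,0.1)$. Since
\[
F_x(1)=0.15+\textstyle\sum_{w,c}P(w,c,X\ne x)\,Q_x(1|w,c),
\]
the values $F_1(1)=F_2(1)=0.15$ are attainable exactly when some compatible model uses a single arm at every $(w,c)$ where $Y=1$ occurs. For such a model, let context $1$ be the event $Y=0$. Lay out the remaining mass as four segments of length $0.075$, in the order $(w,x)=(1,1),(2,1),(1,2),(2,2)$, and cut at $0.1$ and $0.2$.

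Conversely, consider any partition that attains these values. A block $B$ has $P(B|w)\le0.5$ if $Y=1$ occurs at $(w,B)$, and $P(B|w)\le0.7$ otherwise. So the block containing context $1$ has probability $0.7$ and is the event $Y=0$. Every other block then has probability at most $0.15$. All four blocks are therefore singletons.
\end{proof}

The proof never uses the finiteness of $\Y$. Theorem~\ref{thm:four} thus also holds for continuous rewards, and it applies to every risk measure.

\subsection{Explicit Causal Bounds}
Fix an arm $x$, and write $\omega=\max_cP(c)$, $\mu_w=P(x,\cdot|w)$, $p_w=|\mu_w|$ and $r_w=1-p_w$. Define the \emph{cost} of a distribution $Q$ on $\Y$ by
\[
\kappa_w(Q)=\min\Big\{r_w,\ p_w-\min_{y:Q(y)>0}\frac{\mu_w(y)}{Q(y)}\Big\}.
\]
The second entry is the least $u\in[0,p_w]$ with $(p_w-u)Q\le\mu_w$. In particular, $0\le\kappa_w(Q)\le\min\{p_w,r_w\}\le1/2$.

\begin{theorem}\label{thm:atom}
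Suppose that the distribution of $W$ has no atoms. Then
\begin{equation}\label{eq:atom}
\I_x=\big\{\E[\mu_W+r_WQ_W]:\ \E\,\kappa_W(Q_W)\le1-\omega\big\},
\end{equation}
where $w\mapsto Q_w$ ranges over kernels. Thus $\I_x$ depends on $P(C)$ only through $\omega$, and for $\omega\le1/2$ it is the assumption-free set $\{F:F\ge P(x,\cdot)\}$. In general, $\I_J$ depends on $P(C)$ only through its $2^L-2$ largest probabilities.
\end{theorem}
\begin{proof}
We use the following form of Lyapunov's theorem \cite{dww}. For a bounded measurable vector function $g$ and finitely many measurable weights $\theta_i\ge0$ with sum one, there is a partition $(E_i)$ with $\E[g(W);W\in E_i]=\E[g(W)\theta_i(W)]$ for all $i$.

\emph{Relabeling.} Suppose that a design has context distribution $s$ and that $s$ majorizes $s'$. That is, for each $k$, the $k$ largest entries of $s$ have at least the sum of those of $s'$; we pad with zeros if needed. Then $s'$ is a convex combination $\sum_\sigma\theta_\sigma\,\sigma(s)$ of permutations of $s$ \cite{moa}. Choose a partition with $P(W\in E_\sigma,C=c)=\theta_\sigma s_c$, and rename the contexts by $\sigma$ on $E_\sigma$. The new design has context distribution $s'$ and realizes the same tuples.

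\emph{The inclusion $\supseteq$.} Given $Q_w$, we build a model with two contexts and $P(C=2|w)=\kappa:=\kappa_w(Q_w)$. If $\kappa=r_w$, let context $2$ be the event $X\ne x$, and give arm $x$ the reward distribution $Q_w$ there. Otherwise, let context $2$ consist of the submeasure $\mu_w-(p_w-\kappa)Q_w$ of the observations of arm $x$. Context $1$ then contains the event $X\ne x$ and has reward distribution $Q_w$. In both cases $P(\cdot|do(x),w)=\mu_w+r_wQ_w$. Since $P(C=1)\ge\omega$, this two-point distribution majorizes the prescribed one, and relabeling applies.

\emph{The inclusion $\subseteq$.} Apply Lemma~\ref{lem:spread} to a compatible model and fix $w$. Let $u$ be the conditional mass of the contexts that use only $x$, and $z$ that of the contexts that never use $x$. At most one context remains, so
\begin{equation}\label{eq:local}
P(\cdot|do(x),w)=\mu_w+zG+(r_w-z)Q
\end{equation}
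for distributions $G,Q$ with $(p_w-u)Q\le\mu_w$. Put $M_w=\max\{u,z,1-u-z\}$ and $\theta=z/r_w$, with $\theta=0$ if $r_w=0$. We claim that
\begin{equation}\label{eq:cost}
\theta\kappa_w(G)+(1-\theta)\kappa_w(Q)\le1-M_w.
\end{equation}
If $M_w\in\{u,z\}$, the right side is at least $\min\{p_w,r_w\}$. Otherwise it equals $z+u$, and the claim follows from $\kappa_w(G)\le r_w$ and $\kappa_w(Q)\le u$. Also, $M_w\ge\max_cP(c|w)$, so $\E M_W\ge\omega$. The right side of \eqref{eq:local} equals $\mu_w+r_w(\theta G+(1-\theta)Q)$. Lyapunov's theorem replaces $\theta$ by an indicator without changing the expectation of this measure or of the left side of \eqref{eq:cost}. This proves \eqref{eq:atom}.

For general $J$, apply Lemma~\ref{lem:spread}, merge the contexts of equal support at each $w$, and number the resulting classes by decreasing conditional mass. This is a refinement with at most $2^L-1$ states, whose context distribution majorizes $P(C)$. It therefore majorizes every distribution with the same $2^L-2$ largest entries as $P(C)$, and relabeling completes the proof.
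\end{proof}

For two arms jointly, the second largest probability does matter. With atomless $W$ in the example that ends the proof of Theorem~\ref{thm:four}, the values $F_1(1)=F_2(1)=0.15$ are attainable under $(0.7,0.15,0.15)$ but not under $(0.7,0.2,0.1)$.

For $f:\Y\to\mathbb R$ and $\lambda\ge0$, let $\psi_w(f,\lambda)$ be the largest of the number $r_w\max f-\lambda\min\{p_w,r_w\}$ and the numbers
\[
r_w\,\frac{\mu_w(f\,\mathbf 1\{f\ge\xi\})}{\mu_w\{f\ge\xi\}}-\lambda\,\mu_w\{f<\xi\},
\]
where $\xi$ ranges over the values of $f$ with $\mu_w\{f\ge\xi\}>0$. Define the one-dimensional convex program
\[
\Psi(f)=\inf_{\lambda\ge0}\big\{\lambda(1-\omega)+\E[\mu_W(f)+\psi_W(f,\lambda)]\big\}.
\]

\begin{corollary}\label{cor:dual}
If $W$ has no atoms, then $\sup_{F\in\I_x}F(f)=\Psi(f)$, and
\begin{align*}
l_x&=\max_{\nu\in[0,U]}\{\nu-\Psi(f_\nu)/\alpha\},\\
h_x&=\max_{\nu\in[0,U]}\{\nu+\Psi(-f_\nu)/\alpha\}.
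\end{align*}
For arbitrary $W$, these expressions are valid outer bounds.
\end{corollary}
\begin{proof}
By Lyapunov's theorem, the pairs of expected cost and distribution generated by kernels $Q_w$ form a convex set. Cost $0<1-\omega$ is attainable, so Lagrange duality holds. It remains to maximize $r_wQ(f)-\lambda\kappa_w(Q)$ at each $w$.

Any $Q$ is available at cost at most $\min\{p_w,r_w\}$. Under the constraint $aQ\le\mu_w$, which costs at most $p_w-a$, the best $Q$ is the normalized portion of $\mu_w$ of mass $a>0$ on which $f$ is largest. Between consecutive points $a=\mu_w\{f\ge\xi\}$, its mean has the form $\xi+c/a$ with $c\ge0$, and it is constant up to the first positive such point. By convexity in $a$, only these points need to be checked. The maximum is therefore $\psi_w(f,\lambda)$.

The formula for $h_x$ exchanges two suprema in \eqref{eq:cvar}. The formula for $l_x$ follows from the minimax theorem, since $\I_x$ is convex and the objective is affine in $F$ and concave in $\nu\in[0,U]$. Finally, appending an independent uniform variable to $W$ removes its atoms, keeps every compatible model, and leaves $\Psi$ unchanged.
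\end{proof}

Even one binary covariate can make $P(C)$ uninformative. This is possible because adjusting for $(W,C)$ allows the effect of $C$ to change with $W$.

\begin{proposition}\label{prop:useless}
Let $L=2$. If $2\omega\le P(W\in E)\le1-2\omega$ for some set $E$, then $\I_J=\prod_{x\in J}\{F:F\ge P(x,\cdot)\}$.
\end{proposition}
\begin{proof}
Lay out four events on $[0,1]$ in this order: the rarer action on $E$, the commoner action on $E^c$, the commoner action on $E$, and the rarer action on $E^c$. Each middle segment has length at least $\omega$. Cut $[0,1]$ into intervals of lengths $P(c)$, and draw $C$ given the event in proportion to the overlaps. No context overlaps both segments of $E$ or both segments of $E^c$. The action is thus a function of $(W,C)$, and $Q_x$ is unconstrained on the event $X\ne x$. The reverse inclusion follows from \eqref{eq:realize}.
\end{proof}

For finite $W$ and a positive table $P(W,X,Y)$, requiring $P(x|w,c)>0$ whenever $P(w,c)>0$ does not tighten the resulting bounds on $F_x(y)$. Within each $w$, one can exchange a vanishing mass of observations $(x,y')$, for any fixed $y'$, with mass of the other action, so that $Q_x$ is the point mass at $y'$ wherever $x$ was absent. Li and Pearl report an average interval width of $0.068$, against $0.510$ for the bounds of \cite{tp}, on random instances with $16$ covariate values and $16$ contexts \cite[arXiv version, Sec.~5.4]{lp}. We have not rerun their local solver. However, no narrowing is valid on an instance that satisfies Proposition~\ref{prop:useless}, as nearly uniform marginals of this size do.

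Without covariates, we can list the identified set. Put $\mu_x=P(x,\cdot)$. Call $v=(S,j)$, with $j\in[m]$ and $S\subseteq[m]\setminus\{j\}$, \emph{admissible} for $x$ if
\[
a=P(x)-P(C\in S)\ge0,\qquad b=P(C=j)-a\ge0.
\]
With $z=1-P(C\in S\cup\{j\})$, define the polytope
\[
A_x^v=\{\mu_x+zG+bQ:\ G,Q\text{ distributions},\ aQ\le\mu_x\}.
\]
When $K=2$, we index by the pairs $v=(S,j)$ admissible for arm $1$, and form $A_2^v$ from the complementary pair $([m]\setminus(S\cup\{j\}),j)$.

\begin{proposition}\label{prop:none}
If $W$ is constant, then $\I_x=\bigcup_vA_x^v$. If also $K=2$, then
\begin{equation}\label{eq:boxes}
\I:=\I_{\{1,2\}}=\textstyle\bigcup_v A_1^v\times A_2^v.
\end{equation}
Each $A_x^v$ has a stochastically largest element $F^+$, given for $y\in\Y$ by
\[
F^+[y,U]=\mu_x[y,U]+z+b\min\{1,\mu_x[y,U]/a\},
\]
where the minimum is $1$ if $a=0$. Replacing $[y,U]$ by $[0,y]$ gives its smallest element $F^-$.
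\end{proposition}
\begin{proof}
By Lemmas~\ref{lem:refine} and~\ref{lem:spread}, it suffices to consider designs in which every context other than some $j$ uses a single action. Let $S$ contain those that use $x$. For this design, \eqref{eq:realize} says exactly that $F_x\in A_x^v$. Once the design is fixed, the kernels of different arms can be chosen separately, which gives \eqref{eq:boxes}. To obtain $F^+$, put $G$ at $\max\Y$ and let $aQ$ be the top portion of $\mu_x$ of mass $a$, taking $Q=G$ if $a=0$. The construction of $F^-$ is symmetric.
\end{proof}

The last step is the trimming argument of Horowitz and Manski \cite{hm}. Writing $l_x^v=\rho(F^-)$ and $h_x^v=\rho(F^+)$, we obtain $l_x=\min_vl_x^v$ and $h_x=\max_vh_x^v$. The same holds for every stochastically monotone criterion. The bounds on a single probability are the case treated in \cite{zz}.

\subsection{Causal Bound Optimization}
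Let $W$ take $M$ values, and let all inputs be rational. For $f:\Y\to[0,1]^k$, write $Z=\{(F_x(f))_{x\in J}:(F_x)_{x\in J}\in\I_J\}$. Distances between such vectors are in the maximum norm.

\begin{theorem}\label{thm:alg}
Fix $k$ and $|J|$. In time polynomial in the input length and $1/\epsilon$, one can compute a finite set $\hat Z$ such that every point of $Z$ is within $\epsilon$ of $\hat Z$, and the following holds.
\begin{itemize}
\item[(i)] If $|J|=1$, every point of $\hat Z$ is within $\epsilon$ of $Z$.
\item[(ii)] In general, every point of $\hat Z$ is within $\epsilon$ of the set $Z$ of some context distribution at $\ell_1$ distance at most $\epsilon$ from $P(C)$.
\end{itemize}
Unless $\mathrm P=\mathrm{NP}$, the perturbation in (ii) cannot be removed, even for $K=2$, binary rewards and constant $W$.
\end{theorem}
\begin{proof}
We combine Theorem~\ref{thm:four} with rounded dynamic programming in the style of \cite{ik}. Take the least integer $1/\delta$ for which
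\[
\gamma:=(NLM+m+1)\,\delta\le\epsilon/(17+2N),
\]
and use the grid $\delta\mathbb Z\cap[0,1]$. We run the following procedure for each number $s\le N$ of nonempty blocks. In this proof, $d_{wi}(x)=P(w,\text{block }i,x)$ is an unconditional probability.

\emph{One covariate value.} A \emph{signature} for $w$ lists grid values $\hat d_{wi}(x)$ for all blocks and actions, and grid vectors $\hat q_{wix}$ for all blocks and $x\in J$. It is \emph{feasible} if some masses and kernels that reproduce the data at $w$ have $d_{wi}(x)$ and $Q_x(f|w,i)$ within $\delta$ of these values.

Feasibility is a linear program. Its variables are the masses $d_{wi}(x)\ge0$, which sum over $i$ to $P(w,x)$, and for $x\in J$ the measures $\mu_{ix}\ge0$, with $|\mu_{ix}|=d_{wi}(x)$ and $\sum_i\mu_{ix}=P(w,x,\cdot)$. The condition on the kernels becomes
\[
\|\mu_{ix}(f)-d_{wi}(x)\hat q_{wix}\|_\infty\le\delta\, d_{wi}(x).
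\]
To cover the case $d_{wi}(x)=0$, we also require $\hat q_{wix}$ to be within $\delta$ of the convex hull of $f(\Y)$. There are polynomially many signatures.

\emph{Two dynamic programs.} The first runs over $w$ and lists all values of the totals
\[
\hat D_i(x)=\textstyle\sum_w\hat d_{wi}(x),\qquad \hat z_x=\sum_{w,i}|\hat d_{wi}|\,\hat q_{wix}
\]
that arise from one feasible signature per $w$. The second runs over contexts, with each $P(c)$ rounded down to the grid. It tracks which blocks are nonempty and lists the rounded block masses $(\hat g_i)$ of all partitions into $s$ nonempty blocks. The states of both programs have a fixed number of bounded coordinates in $\delta^2\mathbb Z$, so there are polynomially many.

Accept a pair of final states, and put $(\hat z_x)_{x\in J}$ in $\hat Z$, if
\begin{equation}\label{eq:accept}
\big|\textstyle\sum_x\hat D_i(x)-\hat g_i\big|\le\gamma\quad\text{for all }i.
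\end{equation}
Let $D_i(x)$, $g_i$ and $F_x(f)$ be the exact quantities of any witnesses for the two states. By the choice of $\gamma$, rounding changes each of $D_i(x)$, $\sum_xD_i(x)-g_i$ and $F_x(f)$ by at most $\gamma$. By Theorem~\ref{thm:four}, every point of $Z$ is therefore within $\gamma$ of an accepted point. Conversely, the witnesses for an accepted pair form a model whose block masses are within $2\gamma$ of $(g_i)$. Rescaling $P(C)$ within the blocks changes it by at most $2N\gamma$, which proves (ii).

\emph{Exact feasibility for one arm.} Let $J=\{x\}$. Then
\begin{equation}\label{eq:linear}
F_x(f)=\mu_x(f)+\textstyle\sum_{w,i}d_{wi}(*)\,Q_x(f|w,i).
\end{equation}
Moving mass of action $*$ between blocks, within a value of $w$, preserves the data and changes \eqref{eq:linear} by at most the mass moved. So it is enough to ensure that $D_i(x)\le g_i$ for every $i$.

Take a compatible model with at most four blocks. Merge all blocks with $D_i(*)<4\gamma$, pooling their observations of arm $x$, and call the result block $1$. If there are none, choose block $1$ arbitrarily. This changes \eqref{eq:linear} by at most $16\gamma$, and every other block has $D_i(*)\ge4\gamma$.

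Now let each linear program minimize $d_{w1}(x)$. With each state, the first dynamic program stores the least exact value of $D_1(x)$, and the second stores the largest exact value of $g_1$. Accept a pair only if \eqref{eq:accept} holds, the stored values satisfy $D_1(x)\le g_1$, and $\hat D_i(*)\ge3\gamma$ for $i\ge2$. The states of the merged model pass these tests, so every point of $Z$ is within $17\gamma$ of $\hat Z$.

For an accepted pair, take witnesses that attain the stored values. For $i\ge2$ they satisfy $D_i(*)\ge2\gamma$ and $D_i(x)+D_i(*)\le g_i+2\gamma$. Hence $D_i(x)\le g_i$ for all $i$. Moving at most $8\gamma$ of action $*$ gives block masses exactly $(g_i)$. The accepted point is thus within $9\gamma$ of $Z$, which proves (i).

\emph{Hardness.} Let $n_1,\dots,n_m$ be positive integers with sum $H$, where $m$ is even. It is NP-complete to decide whether some $m/2$ of them sum to $H/2$ \cite{gj}. Set $P(c)=(n_c+H)/((m+1)H)$. The answer is yes exactly when some set of contexts has probability $1/2$. With $\sigma=1/(4(m+1)H)$, take
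\[
\mu_1(0)=\mu_2(1)=\sigma,\qquad \mu_1(1)=\mu_2(0)=\tfrac12-\sigma.
\]
If the answer is yes, the expert can be deterministic, and the minimum of $F_1(1)-F_2(1)$ is $-2\sigma$. Otherwise, in every admissible pair, $a$ and $b$ are positive multiples of $2\sigma$. Proposition~\ref{prop:none} then gives $F_1(1)\ge\frac12-\sigma+\frac b2$ and $F_2(0)\ge\frac12-\sigma+\frac a2$. Since $a+b\ge1/(m+1)$,
\[
F_1(1)-F_2(1)\ge-2\sigma+\frac1{2(m+1)}.
\]
An unperturbed approximation with $\epsilon=1/(10(m+1))$ would separate the two cases.
\end{proof}

Taking $f$ to be an indicator in (i) approximates the sharp bounds in the back-door problem of \cite{lp} to any accuracy. CVaR follows as well.

\begin{corollary}
The bounds $l_x$ and $h_x$ can be computed to additive error $3\epsilon U/\alpha$ in time polynomial in the input length and $1/\epsilon$.
\end{corollary}
\begin{proof}
For each $\nu\in\Y$, apply (i) to $f(y)=(\mathbf 1\{y<\nu\},\mathbf 1\{y\le\nu\},f_\nu(y)/U)$. For each output $\hat z$ with $\hat z_1\le\alpha+\epsilon$ and $\hat z_2\ge\alpha-\epsilon$, record $\nu-U\hat z_3/\alpha$. Every $F\in\I_x$ has an $\alpha$-quantile in $\Y$, so $\rho(F)$ is within $\epsilon U/\alpha$ of a recorded value.

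Conversely, take $F\in\I_x$ with $F(f)$ within $\epsilon$ of a retained output. At $\nu$, the concave objective in \eqref{eq:cvar} has left slope at least $-2\epsilon/\alpha$ and right slope at most $2\epsilon/\alpha$. Its value there is thus within $2\epsilon U/\alpha$ of $\rho(F)$, and within $\epsilon U/\alpha$ of the recorded value. Return the smallest and largest recorded values.
\end{proof}

\subsection{Joint Causal Bound Constrained MAB}
For the rest of the paper, $K=2$, $W$ is constant, and all $P(x,y)>0$. By \eqref{eq:boxes}, samples from one arm can rule out some pairs $v$ and so tighten the bound on the other arm. Algorithm~\ref{alg:ucb} exploits this by combining optimism over a structured set \cite{lm} with Kullback--Leibler confidence regions \cite{klucb}. It uses the threshold
\[
\beta(s,t)=\ln(t\ln^2t)+(\#\Y+2)\ln(s+1).
\]
By \eqref{eq:cvar}, each index is a maximum of values of convex programs, one for each $v$ and each $\nu\in\Y$.

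\begin{algorithm}[t]
\small
\caption{Joint causal bound constrained CVaR-UCB}\label{alg:ucb}
\begin{algorithmic}[1]
\REQUIRE Risk level $\alpha$ and the set $\I$ in \eqref{eq:boxes}.
\STATE If an arm $x$ has $l_x^v\ge h_{3-x}^v$ for all $v$, pull it forever.
\STATE Otherwise, pull each arm once.
\FOR{$t=3,4,\dots$}
\STATE Let $T_x$ and $\hat F_x$ be the counts and empirical distributions.
\STATE Let $\mathcal M_t$ be the set of $(G_1,G_2)\in\I$ with $T_x\KL(\hat F_x,G_x)\le\beta(T_x,t)$ for $x=1,2$.
\STATE Set $\mathrm{UCB}_x=\max_{\mathcal M_t}\rho(G_x)$, or $-\infty$ if $\mathcal M_t=\emptyset$.
\STATE Pull an arm with the largest $\mathrm{UCB}_x$, breaking ties in favor of the larger count.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}\label{sec:regret}
Let the true distributions be $(F_1,F_2)\in\I$, labeled so that $\Delta=\rho(F_1)-\rho(F_2)>0$. The relevant quantity is the causal bound on arm $2$ \emph{given} the distribution of arm $1$:
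\[
h_2(F_1)=\max\{h_2^v:\ F_1\in A_1^v\}\le h_2.
\]
Define $\mathcal G=\{G:(F_1,G)\in\I,\ \rho(G)>\rho(F_1)\}$ and $D=\inf_{G\in\mathcal G}\KL(F_2,G)$. A policy is \emph{consistent} if its regret is $o(n^a)$ for all $a>0$ on every instance in $\I$.

\begin{theorem}\label{thm:regret}
Some policy has zero regret on all of $\I$ if and only if the test in step~1 succeeds, and then Algorithm~\ref{alg:ucb} is such a policy. Moreover:
\begin{itemize}
\item[(a)] If $h_2(F_1)\le\rho(F_1)$, Algorithm~\ref{alg:ucb} has $\sup_nR_n<\infty$.
\item[(b)] If $h_2(F_1)>\rho(F_1)$, then $0<D<\infty$, every consistent policy has $\liminf_n R_n/\ln n\ge\Delta/D$, and Algorithm~\ref{alg:ucb} has $R_n/\ln n\to\Delta/D$.
\end{itemize}
\end{theorem}
\begin{proof}
Zero regret in the first round requires an arm that is optimal throughout $\I$. By \eqref{eq:boxes}, this is the test in step~1. Also by \eqref{eq:boxes}, $\mathcal G$ is empty exactly in case (a). If the test succeeds, $\mathcal G$ is empty and we are done, so suppose that it fails.

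For the empirical distribution $\hat F_{x,s}$ of $s$ samples, the method of types \cite[Thm.~11.2.1]{ct} gives
\[
P\big(s\KL(\hat F_{x,s},F_x)>\beta\big)\le(s+1)^{\#\Y}e^{-\beta}.
\]
A union bound over $s$ and $x$ yields $P((F_1,F_2)\notin\mathcal M_t)\le2/(t\ln^2t)$. These rounds therefore contribute bounded regret.

Choose $\eta>0$ with two properties, measuring distance in total variation. First, every distribution within $\eta$ of $F_2$ has CVaR below $\rho(F_1)$. Second, each of the finitely many polytopes $A_1^v$ either contains $F_1$ or is more than $\eta$ away from it. By Pinsker's inequality, there is a deterministic $t_0$ such that, if $t\ge t_0$, $(F_1,F_2)\in\mathcal M_t$ and $T_x\ge(t-1)/2$, then every member of $\mathcal M_t$ has $G_x$ within $\eta$ of $F_x$.

Suppose that arm $2$ is pulled at a time $t\ge t_0$ with $(F_1,F_2)\in\mathcal M_t$. If $T_2\ge T_1$, then $\mathrm{UCB}_2<\rho(F_1)\le\mathrm{UCB}_1$, a contradiction. Hence $T_1>T_2$, and the tie rule gives $\mathrm{UCB}_2>\mathrm{UCB}_1\ge\rho(F_1)$. A maximizer $(G_1,G_2)$ for $\mathrm{UCB}_2$ lies in some $A_1^v\times A_2^v$. Since $G_1$ is within $\eta$ of $F_1$, we have $F_1\in A_1^v$, and so $G_2\in\mathcal G$. This is impossible in case (a), which proves that case.

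In case (b), put $\varphi(F)=\inf_{G\in\mathcal G}\KL(F,G)$. Every $G\in\mathcal G$ dominates the positive vector $\mu_2$, so the functions $\KL(\cdot,G)$ are uniformly bounded and equicontinuous. Thus $\varphi$ is finite and continuous, and $D=\varphi(F_2)>0$ because $\rho$ is continuous. The pull considered above, made at count $T_2=s$, satisfies $s\,\varphi(\hat F_{2,s})\le\beta(s,n)$ if $t\le n$.

Fix $\epsilon\in(0,1)$. By Hoeffding's inequality, the expected number of $s$ with $\varphi(\hat F_{2,s})<(1-\epsilon)D$ is finite. For the remaining pulls, $s(1-\epsilon)D\le\beta(s,n)$, which forces
\[
s\le\frac{(1+o(1))\ln n}{(1-\epsilon)D}.
\]
Each $s$ accounts for at most one pull, so $\limsup_nR_n/\ln n\le\Delta/D$.

For the lower bound, fix $G\in\mathcal G$. The instances $(F_1,F_2)$ and $(F_1,G)$ belong to $\I$, differ only in arm $2$, and have different optimal arms. For a policy that pulls the suboptimal arm $o(n^a)$ times in expectation on both, for every $a>0$, the standard change of measure \cite[proof of Thm.~16.2]{ls} gives $\liminf_n\E[T_2(n)]/\ln n\ge1/\KL(F_2,G)$. Optimizing over $G$ completes the proof.
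\end{proof}

\section{Numerical Examples}\label{sec:num}
We revisit the emotion regulation study of \cite{shen}. Arm $1$ is seeking advice and arm $2$ is acceptance. The user is moving with probability $0.12$, and the expert selects arm $1$ with probability $0.64$. There are two admissible pairs: moving users always receive arm $2$ (pair $v$), or they always receive arm $1$ (pair $v'$). All figures below are evaluations of Proposition~\ref{prop:none}; no simulation is involved.

\begin{table}[t]
\caption{Ranges of the success probabilities for the two admissible pairs.}\label{tab:ex}
\centering
\begin{tabular}{cccc}
\toprule
$(\mu_1(1),\mu_2(1))$ & Pair & $F_1(1)$ & $F_2(1)$\\
\midrule
$(0.3412,\,0.1476)$ & $v$ & $[0.469,0.589]$ & $[0.221,0.541]$\\
 & $v'$ & $[0.494,0.577]$ & $[0.361,0.481]$\\
\midrule
$(0.52,\,0.24)$ & $v$ & $[0.715,0.835]$ & $[0.560,0.880]$\\
 & $v'$ & $[0.797,0.880]$ & $[0.587,0.707]$\\
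\bottomrule
\end{tabular}
\end{table}

For binary rewards and $\alpha=0.75$, we have $\rho(F)=(F(1)-0.25)^+/0.75$. The upper half of Table~\ref{tab:ex} uses the data of \cite{shen}, whose true success probabilities are $0.496$ and $0.432$. Pair $v$ is compatible with arm $1$ and allows arm $2$ to be better. Theorem~\ref{thm:regret}(b) applies, and $D$ is the divergence between Bernoulli distributions with these two means. The optimal coefficient of $\ln n$ is therefore the same as with no expert data, and any gain from transfer in this instance is of lower order.

The lower half changes only the observed success rates. Suppose that the true probabilities are $0.85$ and $0.65$. The sharp upper bound on $F_2(1)$ is $0.88$, so every policy that is consistent on the product $\I_1\times\I_2$ has at least logarithmic regret. However, pulling arm $1$ rules out pair $v$ and lowers that bound to $0.707$. Algorithm~\ref{alg:ucb} has bounded regret.

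Finally, let the observed ratings of arm $1$ be uniform on $\{0,\dots,9\}$, and take $\alpha=0.32$. Each interventional probability has the sharp range $[0.064,0.208]$. Combining these ranges as in \cite{shen} gives the CVaR interval $[0.35,2]$, whereas the sharp interval is $[0.425,1.627]$.

\section{Conclusion}\label{sec:conc}
We showed that a confounder with a known distribution can be merged into four states when there are two actions, and into a bounded number of states for any fixed set of arms. The reduction gives polynomial-time approximations of the sharp causal bounds. With a continuous covariate, the bounds for an arm are explicit and depend only on the largest probability of the confounder. For two arms without covariates, the joint identified set determines the optimal regret. Three limitations remain: we treat the expert's distribution as known, the approximation scheme has a polynomial of high degree, and we have not optimized the number of states for three or more actions.

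\begin{thebibliography}{99}
\bibitem{ru} R.~T. Rockafellar and S.~Uryasev, ``Optimization of conditional value-at-risk,'' \emph{Journal of Risk}, vol.~2, 2000.
\bibitem{tamkin} A.~Tamkin, R.~Keramati, C.~Dann, and E.~Brunskill, ``Distributionally-aware exploration for CVaR bandits,'' in \emph{NeurIPS Workshop on Safety and Robustness in Decision Making}, 2019.
\bibitem{zb} J.~Zhang and E.~Bareinboim, ``Transfer learning in multi-armed bandits: A causal approach,'' in \emph{IJCAI}, 2017.
\bibitem{shen} Y.~Shen, J.~Dunn, and M.~M. Zavlanos, ``Risk-averse multi-armed bandits with unobserved confounders: A case study in emotion regulation in mobile health,'' arXiv:2209.04356, 2022.
\bibitem{manski} C.~F. Manski, ``Nonparametric bounds on treatment effects,'' \emph{American Economic Review}, vol.~80, 1990.
\bibitem{tp} J.~Tian and J.~Pearl, ``Probabilities of causation: Bounds and identification,'' \emph{Annals of Mathematics and Artificial Intelligence}, vol.~28, 2000.
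\bibitem{lp} A.~Li and J.~Pearl, ``Bounds on causal effects and application to high dimensional data,'' in \emph{AAAI}, 2022; arXiv:2106.12121.
\bibitem{gong} X.~Gong, W.~You, and J.~Zhang, ``Efficient transfer learning via causal bounds,'' arXiv:2308.03572.
\bibitem{duarte} G.~Duarte, N.~Finkelstein, D.~Knox, J.~Mummolo, and I.~Shpitser, ``An automated approach to causal inference in discrete settings,'' \emph{Journal of the American Statistical Association}, 2024.
\bibitem{jiang} Z.~Jiang, L.~Wei, and M.~Kocaoglu, ``Approximate causal effect identification under weak confounding,'' arXiv:2306.13242, 2023.
\bibitem{bk} M.~Bonvini and E.~H. Kennedy, ``Sensitivity analysis via the proportion of unmeasured confounding,'' arXiv:1912.02793.
\bibitem{zz} Z.~Zhang, ``Tight partial identification of causal effects with marginal distribution of unmeasured confounders,'' in \emph{ICML}, PMLR 235, pp.~58510--58562, 2024.
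\bibitem{ztb} J.~Zhang, J.~Tian, and E.~Bareinboim, ``Partial counterfactual identification from observational and experimental data,'' in \emph{ICML}, 2022.
\bibitem{blackwell} D.~Blackwell, ``Equivalent comparisons of experiments,'' \emph{Annals of Mathematical Statistics}, vol.~24, 1953.
\bibitem{dww} A.~Dvoretzky, A.~Wald, and J.~Wolfowitz, ``Relations among certain ranges of vector measures,'' \emph{Pacific Journal of Mathematics}, vol.~1, 1951.
\bibitem{moa} A.~W. Marshall, I.~Olkin, and B.~C. Arnold, \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd~ed. Springer, 2011.
\bibitem{hm} J.~L. Horowitz and C.~F. Manski, ``Identification and robustness with contaminated and corrupted data,'' \emph{Econometrica}, vol.~63, 1995.
\bibitem{ik} O.~H. Ibarra and C.~E. Kim, ``Fast approximation algorithms for the knapsack and sum of subset problems,'' \emph{Journal of the ACM}, vol.~22, 1975.
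\bibitem{gj} M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability}. Freeman, 1979, problem SP12.
\bibitem{lm} T.~Lattimore and R.~Munos, ``Bounded regret for finite-armed structured bandits,'' in \emph{NeurIPS}, 2014.
\bibitem{klucb} O.~Capp\'e, A.~Garivier, O.-A. Maillard, R.~Munos, and G.~Stoltz, ``Kullback--Leibler upper confidence bounds for optimal sequential allocation,'' \emph{Annals of Statistics}, vol.~41, 2013.
\bibitem{ct} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.
\bibitem{ls} T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\end{thebibliography}

\end{document}
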